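# On InstaHide, Weak Recovery, and Fisher Information

Claude

*Autonomous unpublished manuscript*

## Abstract

InstaHide protects $n$ private images by releasing $m$ synthetic ones, each a sum of $k$ random private images with the signs of its pixels erased. Chen, Li, Song and Zhuo introduced a Gaussian model for this scheme, gave an attack, and asked what security can be proved for it. We determine how far such attacks can be improved when the goal is to approximate a single image.

For $k\gg\sqrt{\log n/\log\log n}$ with $\log k=o(\sqrt{\log n})$, there is a sharp threshold at $m=n/2$. Below it, no attacker approximates any private image noticeably better than a blind guess, even with unlimited time and knowledge of which images were mixed. Above it, a polynomial-time attacker does. For fixed $k\ge3$, recovering one image to accuracy $\varepsilon$ takes $n^{1-\Theta(\varepsilon^2/k^2)}$ synthetic images. Both lower bounds come from a sharp inequality for the Fisher information of an absolute value.

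## 1 Introduction

InstaHide [HSLA20] lets several parties train a model together without exchanging their data. In the version that uses only private data, a training example is produced in two steps.

1. Add up $k$ images chosen at random from the $n$ private ones.
2. Randomize the sign of each pixel or, equivalently, take absolute values.

Chen, Li, Song and Zhuo [CLSZ21] proposed independent Gaussian images with $d$ pixels as a test case for security claims. We study the following question in their model: *how many synthetic images can be released before some private image can be approximated?*

**Known Attacks and the Missing Lower Bound.** For fixed $k$ and $d\ge\mathrm{poly}(k)\log n$, the attack of [CLSZ21] recovers the pixel magnitudes of some private images from $O(n^{k-2/(k+1)})$ synthetic ones. Huang et al. [HST+20] recover all images from $O(n\log n)$ samples when $k=2$. Chen, Song, Tao and Zhang [CSTZ22] approximate the unusually large pixels of every image from $\widetilde O(nk)$ samples.

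In the other direction, [HST+20] give a coupon-collector lower bound for recovering *all* images. It does not protect the most exposed image, and it does not use the erasure of signs.

**Approximate Recovery, and Our Results.** An attacker outputs one vector, which is scored pixel by pixel against the private image that it matches best. Its *advantage* is the amount by which this score exceeds that of a blind guess. It *$\varepsilon$-recovers* an image if it gets 90% of that image's pixel magnitudes right to within $\varepsilon$. Throughout, $k\ge3$ and $\log k=o(\sqrt{\log n})$.

**Theorem 1.1** (Informal, see Theorems 4.1 and 5.3). *Let $k\gg\sqrt{\log n/\log\log n}$ and fix $\eta>0$.*

- *If $m\le(\frac12-\eta)n$ and $d\gg\log n$, then every attacker has advantage $o(1)$ with high probability, for any bounded score.*
- *If $m\ge(\frac12+\eta)n$ and $d\ge Ck^4\log n$, then a polynomial-time attacker has constant expected advantage for a suitable score.*

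Below the threshold we also find the best possible accuracy. It is governed by
$$\Delta=\lambda+\frac{\log n}{\vartheta},\qquad\text{where}\quad \lambda=\frac{km}{n},\quad \vartheta=\log\Big(2+\frac{\log n}{\lambda}\Big).$$
This is the usual balls-in-bins estimate for the largest number of synthetic images that share a private image.

**Theorem 1.2** (Informal, see Theorems 4.1 and 5.2). *Let $m\le(1-\eta)\frac{k-1}{2k}n$ and $d\ge Ck^4\log n$. Suppose that $k^2\ge\log\log n$ or $m\le n/\log n$. Then the smallest $\varepsilon$ for which some image can be $\varepsilon$-recovered is*
$$\Theta_\eta\big(\min\{1,\,k/\sqrt\Delta\}\big),$$
*and this order is attained in polynomial time. In particular, for fixed $k$ and small fixed $\varepsilon$, the sample complexity is $n^{1-\Theta(\varepsilon^2/k^2)}$.*

**Some Interpretations.** The lower bounds need no hardness assumption, allow arbitrarily large $d$, and hold even if the attacker is told which images were mixed. The growth condition on $k$ in Theorem 1.1 is of the right order. If $k\ll\sqrt{\log n/\log\log n}$, then Theorem 1.2 gives $o(1)$-recovery from $n/\log n$ samples.

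The threshold is due to Step 2. Without that step, averaging the sums that contain a given image yields constant correlation whenever $m=\Omega(n)$. Mixing in *public* images, which was intended as an additional defense, also removes the threshold (Remark 5.7).

Our guarantee concerns pixelwise reconstruction of single images. It does not rule out membership tests, and like the analysis of [CLSZ21] it ignores labels. We do not treat $k=2$, or locate an exact transition for fixed $k$.

### 1.1 Connections to Weak Recovery in Phase Retrieval

For one pixel, the attacker sees $|Wx|$, where $x\sim N(0,I_n)$ and $W$ has $k$ ones in each row. For a dense Gaussian matrix $W$, Mondelli and Montanari [MM19] proved that correlation with $\pm x$ becomes possible at $m=n/2$, in the limit of vanishing noise. See also [BKM+19, CSX26]. Theirs is the closest earlier result, and it suggests the constant $1/2$.

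Our matrix is sparse and Boolean, and our observations are noiseless. We also have to control *every* coordinate of $x$, because the attacker chooses its target. A bound on the overall correlation leaves $o(n)$ coordinates unprotected, and Theorem 1.2 shows that for small $k$ some coordinates really are exposed. Accordingly, our proofs use neither the second moment calculation nor the random matrix theory of [MM19].

## 2 Technical Preliminaries

**Miscellaneous Notation.** Asymptotics are as $n\to\infty$, and logarithms are natural. We write $K=k-1$. The standard normal density is $\phi$, and $\mathrm{clip}_M$ is truncation to $[-M,M]$.

### 2.1 The Generative Model

**Definition 2.1** (Gaussian InstaHide). The private images $X_1,\dots,X_n$ are independent $N(0,I_d)$ vectors. The hypergraph $H$ has $m$ edges, which are independent uniform $k$-subsets of $[n]$. Edge $a$ gives the synthetic image $|\sum_{v\in a}X_v|$. For a single pixel we write
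$$x\sim N(0,I_n),\qquad z_a=\sum_{v\in a}x_v,\qquad y_a=|z_a|.$$

Up to scaling, this is the model of [CLSZ21] without public images. The average degree of $H$ is $\lambda$. Given $H$, different pixels are independent.

**Definition 2.2** (Recovery and advantage). A vector $\widehat X\in\mathbb R^d$ *$\varepsilon$-recovers* $X_v$ if $|\widehat X_\ell-|X_{v,\ell}||\le\varepsilon$ for at least $0.9d$ pixels $\ell$.

A *score* is a measurable function $\sigma:\mathbb R\times[0,\infty)\to[0,1]$. Its *blind value* is $\sigma_0=\sup_t\mathbb E\,\sigma(t,|x_1|)$. The *advantage* of $\widehat X$ is
$$\max_{v\in[n]}\ \frac1d\sum_{\ell=1}^d\sigma(\widehat X_\ell,|X_{v,\ell}|)-\sigma_0 .$$

Only magnitudes are scored, because negating one pixel in all private images leaves the data unchanged.

### 2.2 Leakage via Fisher Information

Let $J(p)=\int (p')^2/p$ be the Fisher information of a density $p$. Set $J=\infty$ for a law without an absolutely continuous density.

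**Definition 2.3** (Leakage). Let $X\sim N(0,1)$, and let $p_O$ be its posterior given an observation $O$. Define $\mathcal L(X\mid O)=\mathbb E J(p_O)-1$.

Integration by parts gives
$$\int(p'/p+z)^2p=J(p)+\int z^2p-2. \tag{1}$$
Hence $\mathcal L(X\mid O)=\mathbb E[(\log f_O)'(X)^2]$, where $f_O=p_O/\phi$ is proportional to the likelihood. In other words, leakage is the Fisher information of $O$ about the parameter $X$, averaged over $X$. We use three standard facts.

- **(F1)** Additional observations cannot decrease $\mathcal L$, because $J$ is convex.
- **(F2)** Leakage adds over observations that are independent given $X$. Indeed, the variables $(\log f_O)'(X)$ add, and each has mean zero given $X$.
- **(F3)** For independent pairs $(X_i,O_i)$, $i\le r$, we have $\mathcal L(r^{-1/2}\sum X_i\mid O_1,\dots,O_r)\le\frac1r\sum\mathcal L(X_i\mid O_i)$. This is Stam's inequality $J(r^{-1/2}\sum Y_i)\le\frac1r\sum J(Y_i)$ for independent $Y_i$ [Sta59], applied to the posteriors.

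**Lemma 2.4** (Leakage bounds every attack). *Fix $H$ such that $\mathcal L(x_v\mid y)\le s$ for all $v$. For any attacker who knows $H$, any score, and any $\varepsilon>0$, each of the following holds with probability at least $1-2/n$.*

*(a) The advantage is at most $\frac12\sqrt s+2\sqrt{\log n/d}$.*

*(b) For every image, the fraction of magnitudes guessed to within $\varepsilon$ is at most $2\varepsilon\sqrt{1+s}+2\sqrt{\log n/d}$.*

*Proof.* Fix $v$. Given the data and the attacker's coins, the pixels $X_{v,\ell}$ are independent, with densities $p_\ell$. As functions of the data, the $p_\ell$ are i.i.d.

For (a), the conditional mean of the $\ell$-th score is at most $b_\ell=\min\{1,\sigma_0+\mathrm{TV}(p_\ell,\phi)\}$. Pinsker's inequality and the Gaussian log-Sobolev inequality [Gro75] give $\mathrm{TV}(p,\phi)^2\le\frac14\int(p'/p+z)^2p$. So $\mathbb Eb_\ell\le\sigma_0+\frac12\sqrt s$.

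For (b), a guess is correct on a set of length at most $4\varepsilon$, and $\|p\|_\infty\le\frac12\int|p'|\le\frac12\sqrt{J(p)}$. So we may take $b_\ell=\min\{1,2\varepsilon\sqrt{J(p_\ell)}\}$, whose mean is at most $2\varepsilon\sqrt{1+s}$.

Apply Hoeffding's inequality with deviation $\sqrt{\log n/d}$, once conditionally to the scores and once to the $b_\ell$. Each application fails with probability at most $n^{-2}$. A union bound over $v$ finishes the proof. ∎

## 3 Proof Overview

The lower bound has three components.

1. Bound the leakage through one absolute value.
2. Iterate this bound along the neighborhood of a vertex, which is almost a tree.
3. Show that the remaining edges act like noisy observations of the leaves.

**One Absolute Value.** Suppose that the other $K$ images in a mixture have independent side information with leakages $s_1,\dots,s_K$. We show that the mixture leaks at most $\frac2{K^2}(1+\sum s_i)$ about the last image. This bound is linear and has no error term.

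**The Tree Recursion.** A vertex has about $\lambda K$ children. The recursion therefore contracts when $2\lambda/K<1$, that is, when $m<\frac{k-1}{2k}n$.

**The Boundary.** We cannot hand the leaves to the attacker, since without noise this would give infinite leakage. Instead we reveal all outside sums *with their signs*. These are at most $n/2$ linear equations, so a third of all coordinates keep constant conditional variance. The leaves sit at random positions among these coordinates. A percolation argument then removes the leaves whose variance is small.

**Matching Attacks.** Below the threshold, we average squares over the edges at a vertex of maximum degree. Above it, the linear recursion expands, and this produces a subspace of small dimension that contains a constant fraction of $x$. Repeated spectral filtering shrinks that subspace to a line.

### 3.1 Other Bounds and Attacks

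**Fisher information and instance encoding.** Maeng et al. [MGKS23] use Fisher information to bound the reconstruction error for noisy encoders. Hwang, Li and Maeng [HLM26] extend this to noiseless encoders through the Gram matrix of the Jacobian. That matrix is the same for $Wx$ and $|Wx|$, so their bound does not detect the effect studied here. Carlini et al. [CDG+21] break InstaHide on natural images and prove barriers to indistinguishability guarantees.

**Borrowed ideas.** The dichotomy between a contracting and an expanding linear recursion is the Kesten–Stigum phenomenon of tree reconstruction [EKPS00]. Amplifying a few revealed values along trees is familiar from block models [KMS16]. Extracting intersection sizes from the data is due to [CLSZ21]. Averaging mixtures that share an image appears in [HSLA20], and for unsigned data in [CSTZ22].

## 4 Hiding Every Private Image in a Gaussian Dataset

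**Theorem 4.1** (Main). *Fix $\eta\in(0,1)$. Let $k\ge3$, $\log k=o(\sqrt{\log n})$, and $1\le m\le(1-\eta)\frac{k-1}{2k}n$. With probability $1-n^{-1+o(1)}$ over $H$, every $v\in[n]$ satisfies*
$$\mathcal L(x_v\mid y)\le s:=\frac{C_\eta\Gamma}{k^2},\qquad \Gamma=\Delta+\frac{\log n}{k^2\log(n/m)} .$$
*The conclusions of Lemma 2.4 then hold with this $s$, for every $d$.*

**Remark 4.2.** The lower bounds of the introduction follow from this.

- If $k^2\gg\log n/\log\log n$, then $s=o(1)$. Indeed, $\Delta=O(\log n/\log\log n)$ when $k\le\log^{2/3}n$, and $\Delta=O(k+\log n)$ always. Now apply Lemma 2.4(a).
- We have $\vartheta=O(\log(n/m)+\log\log n)$. Hence $\Gamma=O(\Delta)$ if $k^2\ge\log\log n$ or $m\le n/\log n$. For $d\ge100\log n$, Lemma 2.4(b) rules out $\varepsilon$-recovery when $\varepsilon<0.35/\sqrt{1+s}$.
- For fixed $k$ and $m=n^{1-\alpha}$, we have $\Delta\to1/\alpha$. This gives the exponent in Theorem 1.2.

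### 4.1 Fisher Information of a Folded Variable

If $Z$ has density $p$, the left side below is the Fisher information of $|Z+\theta|$ about $\theta$ at $\theta=0$.

**Lemma 4.3** (Folding inequality). *For every finite mixture $p$ of nondegenerate Gaussians,*
$$\int_0^\infty\frac{(p'(z)+p'(-z))^2}{p(z)+p(-z)}\,dz\ \le\ 2\Big(J(p)+\int z^2p-2\Big).$$

*Proof.* Write $\sqrt{p/\phi}=e+o$, with $e$ even and $o$ odd. Then
$$p(z)+p(-z)=2\phi\,(e^2+o^2),$$
$$p'(z)+p'(-z)=(4\phi eo)'=4\phi\,\big(oe'+e(o'-zo)\big).$$
By Cauchy–Schwarz, the integrand is at most $8\phi\,((e')^2+(o'-zo)^2)$, which is an even function. With norms in $L^2(\phi)$, the integral is therefore at most $4\|e'\|^2+4\|o'-zo\|^2$.

The Hermite expansion gives $\|o'-zo\|^2=\|o'\|^2+\|o\|^2$. It also gives $\|o\|\le\|o'\|$, since $o$ has mean zero. So the integral is at most
$$8(\|e'\|^2+\|o'\|^2)=8\|(e+o)'\|^2=2\int(p'/p+z)^2p .$$
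Now apply (1). ∎

The constant 2 is optimal, as $p=N(\mu,1)$ with $\mu\to0$ shows. It is the source of the threshold $1/2$.

### 4.2 Leakage Along a Tree

In this subsection every posterior is a finite Gaussian mixture, with one nondegenerate component for each choice of the missing signs.

**Lemma 4.4** (One edge). *Let $X$ and the pairs $(X_1,O_1),\dots,(X_r,O_r)$ be independent, with $X,X_i\sim N(0,1)$ and $r\ge1$. Let $O=(O_1,\dots,O_r)$, and let $c$ be a constant. Then*
$$\mathcal L\Big(X\ \Big|\ O,\ \big|c+X+\textstyle\sum_i X_i\big|\Big)\le\frac2{r^2}\Big(1+c^2+\sum_i\mathcal L(X_i\mid O_i)\Big).$$

*Proof.* Put $S=r^{-1/2}\sum X_i$. Let $p_t$ be the density of $S+(t+c)/\sqrt r$ given $O$. The law of $O$ does not depend on $X$. Given $O$ and $X=t$, the rescaled absolute value has density $p_t(z)+p_t(-z)$, with $t$-derivative $-r^{-1/2}(p_t'(z)+p_t'(-z))$.

By Lemma 4.3, the Fisher information at $X=t$ is at most
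$$\frac2r\,\mathbb E\Big[J(p_t)+\int z^2p_t-2\Big]=\frac2r\Big(\mathcal L(S\mid O)+\frac{(t+c)^2}{r}\Big).$$
Average over $t\sim N(0,1)$ and use (F3). ∎

**Corollary 4.5** (Trees). *Consider a finite rooted hypertree in which edge $a$ has one parent vertex and $K_a\ge1$ child vertices. The vertices carry independent $N(0,1)$ values. For each edge we observe $|c_a+\sum_{u\in a}x_u|$, where $c_a$ is a known constant.*

*For each $u$ in a set $B$ of non-root leaves we also observe $\mu_u$. Here $x_u=\mu_u+g_u/4$, with all $\mu_u\sim N(0,\frac{15}{16})$ and $g_u\sim N(0,1)$ independent of each other and of the other vertices. Then the leakage at the root is at most*
$$\sum_a\pi_a\big(1+c_a^2+15|a\cap B|\big),$$
*where $\pi_a$ is the product of $2/K_b^2$ over the edges $b$ on the path from the root to $a$, including $a$.*

*Proof.* We have $\mathcal L(x_u\mid\mu_u)=15$. Given the value at a vertex, the observations in its different child branches are independent. Induct upward from the leaves, using Lemma 4.4 and (F2). ∎

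### 4.3 Exploring the Neighborhood of an Image

Fix a root $v$, and let $R=\lceil C'_\eta\log(k\log n)\rceil$ for a large constant $C'_\eta$. Explore $H$ breadth-first from $v$, processing all vertices of depth less than $R$.

To *process* a vertex, reveal all unrevealed edges containing it. These are its child edges. The other $K$ vertices of such an edge fill its child *slots*. A slot is a *repeat* if its vertex has been seen before. Repeats have no children, and every other slot is identified with its vertex. The root also counts as a slot.

Let $I$ be the set of processed vertices and $\partial$ the set of vertices of depth $R$. An edge has the depth of its child slots, and $N_j$ is the number of edges of depth $j$. Put
$$\omega=2/K^2,\qquad\beta=\omega e^{\eta/4}<1,\qquad Z=\sum_{j=1}^R\beta^{j-1}N_j .$$

**Lemma 4.6** (Neighborhood growth). *There is $N=n^{o(1)}$ such that, with probability $1-n^{-2+o(1)}$, we have $Z=O_\eta(\Gamma)$, there are at most $N$ slots, and at most one slot is a repeat.*

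*Proof.* After $i$ vertices have been processed, the unrevealed edges are independent uniform $k$-sets avoiding those vertices. So, until $\sqrt n$ vertices are processed, the exploration is dominated by a branching process. In it each vertex has $\mathrm{Bin}(m,k/(n-\sqrt n))$ child edges, with $K$ children each. Let $\lambda'=(1+o(1))\lambda$ be the mean of this binomial. Let $Z_r$ be the analogue of $Z$ for $r$ generations of the process.

Put $\kappa=2\lambda/K\le e^{-\eta}$ and $c=1-e^{-\eta/3}$, and let
$$\tau=\min\{\vartheta,\ \log(1/\kappa)/(3\beta)\}.$$
For large $n$ we have $K\lambda'\beta\le\kappa^{2/3}$. Hence for $0\le t\le\tau$,
$$K\lambda'(e^{\beta t}-1)\le K\lambda'\beta\,te^{\beta t}\le\kappa^{1/3}t\le(1-c)t .$$

We claim that $\log\mathbb Ee^{ctZ_r}\le\lambda'(e^t-1)$ for all $r$ and all $t\in[0,\tau]$. This is trivial for $r=0$. Each child edge of the root contributes to $Z_{r+1}$ one plus $\beta$ times a sum of $K$ independent copies of $Z_r$. The induction hypothesis at $\beta t$ therefore gives
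$$\log\mathbb Ee^{ctZ_{r+1}}\le\lambda'\Big(\exp\big(ct+K\lambda'(e^{\beta t}-1)\big)-1\Big)\le\lambda'(e^t-1).$$

Since $\lambda'(e^\tau-1)\le2(\lambda+\log n)$, Markov's inequality gives $Z_R\le(2\lambda+5\log n)/(c\tau)$ with probability at least $1-n^{-3}$. From $\kappa\le\min\{e^{-\eta},3m/n\}$ we get $\log(1/\kappa)=\Omega_\eta(\log(n/m))$. So this bound on $Z_R$ is $O_\eta(\Gamma)$.

On this event the number of slots is at most
$$1+K\beta^{-R}Z_R\le\exp\big(O_\eta(\log k\cdot\log(k\log n))\big)=:N=n^{o(1)}.$$
In particular, the cutoff $\sqrt n$ is never reached. Each of the first $N$ slots is a repeat with conditional probability at most $2N/n$. So two repeats occur among them with probability at most $4N^4/n^2$. ∎

From now on we work on this event, which is determined by the exploration. If there is a repeat, call its vertex $u^*$. This vertex is not the root, and its two slots belong to different edges.

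### 4.4 Uncertainty at the Boundary

Given the exploration, the unrevealed edges are independent uniform $k$-subsets of $V'=[n]\setminus I$. Let $z_{\rm out}$ be their signed sums. The covariance $P$ of $x_{V'}$ given $z_{\rm out}$ is the orthogonal projection onto the kernel of their incidence matrix.

Call $u\in V'$ *heavy* if $P_{uu}<1/4$, and *light* otherwise. Since
$$\sum_{u\in V'}(1-P_{uu})\le m\le|V'|/2,$$
at most two thirds of $V'$ is heavy. The law of $P$ is invariant under permutations of $V'$. We may therefore fix $P$ and regard $\partial$ as placed in $V'$ by a uniformly random injection.

Let $h=\lceil\log_K(30\log n)\rceil$. A *witness* is a subtree of the exploration of height $h$ with two properties. Every non-leaf has one child edge, with all $K$ of its slots. All $K^h$ leaves are heavy vertices of $\partial$, in non-repeat slots.

**Lemma 4.7** (No witness). *The probability that a witness exists is at most $n^{-2}$.*

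*Proof.* First ignore heaviness. Such a subtree is specified by its top vertex and a list of $(K^h-1)/(K-1)$ distinct edges, each required to contain a previously determined vertex. So the expected number of candidates is at most $n\lambda^{(K^h-1)/(K-1)}$.

Given the exploration, all leaves of a candidate are heavy with probability at most $(2/3)^{K^h}$. Since $\lambda\le K/2\le(4/3)^{K-1}$, the total probability is at most $n(8/9)^{K^h}\le n^{-2}$. ∎

Let $E_0$ consist of the heavy vertices of $\partial$, together with $u^*$ if it lies in $\partial$.

**Lemma 4.8** (Joint uncertainty). *Except with probability $n^{-2+o(1)}$, there is $A\subseteq\partial$ with $|A|\le2$ such that $E=E_0\cup A$ satisfies*
$$\mathrm{Cov}(x_{\partial\setminus E}\mid z_{\rm out},x_E)\succeq\tfrac1{16}\mathrm{Id}.$$

*Proof.* For $E_0\subseteq E\subseteq\partial$, let $P^E=\mathrm{Cov}(x_{V'}\mid z_{\rm out},x_E)$. Both $P^E$ and $P-P^E$ are orthogonal projections, and the latter has rank at most $N$.

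A *defect for $E$* is either a vertex $u\in\partial\setminus E$ with $P^E_{uu}<1/8$, or a pair in $\partial\setminus E$ with $|P^E_{uu'}|>1/(16N)$. If there is no defect, the conclusion follows from Gershgorin's theorem.

Condition on which vertices of $\partial$ are heavy and on the positions of $E$. The other vertices of $\partial$ are placed uniformly among at least $|V'|/3-N$ light positions. At most $8N$ light positions have $P^E_{uu}<1/8$, because $\mathrm{tr}(P-P^E)\le N$. Each row of $P^E$ has norm at most one, so at most $256N^2$ of its entries exceed $1/(16N)$ in magnitude. Thus a given vertex or pair is a defect with probability $O(N^2/n)$.

Whether a set $A$ is a defect for $E_0$ depends only on the positions of $E_0\cup A$. A union bound shows that, except with probability $O(N^8/n^2)$, no defect $A$ for $E_0$ is followed by a defect for $E_0\cup A$. Take $A$ to be any defect for $E_0$, or $A=\emptyset$ if there is none. ∎

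### 4.5 Putting Everything Together

*Proof of Theorem 4.1.* Fix $v$, and assume the conclusions of Lemmas 4.6–4.8. They fail with probability $n^{-2+o(1)}$, which allows a union bound over $v$.

**Pruning.** *Mark* the two slots of $u^*$ and the vertices of $A$. Call a slot *exposed* if one of the following holds:

- it is marked;
- it is a heavy vertex of $\partial$;
- it has a child edge all of whose child slots are exposed.

We claim that only slots of $u^*$ can be exposed at depths up to $R-h-5$. Suppose some other slot there is exposed. Descend through a child edge whose slots are all exposed, and continue in the same way from each slot that does not belong to $u^*$.

Each edge has at most one slot of $u^*$, and $K\ge2$. So the number of continuing slots never decreases, and it at least doubles at all but two levels. At depth $R-h$ there are therefore at least eight of them, with disjoint subtrees. There are at most four marks, so one of these subtrees has no mark. It is a witness, which contradicts Lemma 4.7.

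Let $U$ be the set of slots that are unexposed and have no exposed ancestor. It contains $v$ and does not contain $u^*$. The revealed edges that meet $U$, restricted to $U$, form a hypertree in which every edge has $K_a\ge1$ children. At depths up to $R-h-5$ we have $K_a=K$, apart from at most two edges with $K_a=K-1\ge K/2$.

**Reduction to the tree.** Put $F=(I\cup\partial)\setminus U$ and $B=U\cap\partial$. Note that $E\subseteq F$. A lower bound on a Gaussian covariance matrix survives conditioning on some of its coordinates, and $x_I$ is independent of $x_{V'}$. So Lemma 4.8 gives
$$\mathrm{Cov}(x_B\mid z_{\rm out},x_F)\succeq\tfrac1{16}\mathrm{Id}.$$

Split the conditional residual into two independent Gaussians. This writes $x_B=\mu+g/4$, where $(g,x_{U\cap I})$ is a standard Gaussian vector independent of $(\mu,x_F,z_{\rm out})$. Comparing covariances shows that $\mu\sim N(0,\frac{15}{16}\mathrm{Id})$ and that $\mu$ is independent of $x_F$.

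Give the attacker $\mu$, $x_F$ and $z_{\rm out}$, which is allowed by (F1). These determine $y_a$ for every edge outside the hypertree. Given $(\mu,x_F)$, the vector $z_{\rm out}$ is independent of $x_U$, so it can be dropped. Conditionally on $x_F$, we are now in the setting of Corollary 4.5, with $c_a=\sum_{u\in a\cap F}x_u$. Averaging over $x_F$ gives
$$\mathcal L(x_v\mid y)\le\sum_a\pi_a\big(k-K_a+15|a\cap B|\big).$$

**Summation.** An edge of depth $j\le R-h-5$ has $\pi_a\le16\omega^j$ and $k-K_a\le2$, and it misses $B$. Such edges contribute at most $32\omega Z$.

A deeper edge has $\pi_a\le16K^{2h+10}\omega^j$, and its second factor is at most $15k$. The deeper edges therefore contribute at most
$$240\,k\,K^{2h+10}\,e^{-\eta(R-h-5)/4}\,\omega Z .$$
Since $K^h\le30K\log n$, this is at most $\omega Z$ when $C'_\eta$ is large enough. Hence $\mathcal L(x_v\mid y)\le33\,\omega Z=O_\eta(\Gamma/k^2)$. ∎

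## 5 Matching Attacks

The attacks see only the synthetic images. As in [CLSZ21], running times count operations on real numbers. Throughout this section, $3\le k\le n^{o(1)}$ and $d\ge Ck^4\log n$ for a large absolute constant $C$.

### 5.1 Recovering the Hypergraph

The *star* of a vertex is the set of edges containing it.

**Lemma 5.1.** *Let $m\le2n$. With probability $1-o(1)$, the stars of all vertices of degree at least four can be found in polynomial time. If also $m\ge n/2$, then with probability $1-O(e^{-k/3})-o(1)$, all of $H$ can be found, up to renaming its vertices.*

*Proof.* The variable $(y_a^2-k)(y_b^2-k)$ has mean $2|a\cap b|^2$ and variance $O(k^4)$. A median of means over the pixels recovers all the numbers $|a\cap b|$ with probability $1-o(1)$.

For a given set of edges, let $d_u$ be the number of them that contain $u$. With probability $1-o(1)$,
$$\text{every set of }j\le4\text{ edges satisfies }\sum_u(d_u-1)_+\le j. \tag{2}$$
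Indeed, a violation needs $j+1$ repeats among $jk$ vertices. Its total probability is $m^j\,O(k^2/n)^{j+1}=o(1)$.

By (2), three edges share at most one vertex. Four pairwise intersecting edges must share a vertex. Otherwise their six pairs would be covered by vertices with $d_u\in\{2,3\}$, whereas (2) lets such vertices cover at most five pairs.

So in a clique of the intersection graph of size at least four, all four-element subsets have the same common vertex. The maximal such cliques are exactly the desired stars. We find them by enumerating and extending four-cliques.

For the second claim, subtract the contribution of these stars from the intersection sizes. The expected number of cycles of two or three edges whose linking vertices all have degree at most three is at most
$$O(k^6)\,\mathbb P[\mathrm{Bin}(m-3,k/n)\le1]=O(e^{-k/3}).$$
If there is no such cycle, the maximal cliques of size at least two in the remaining graph are the stars of size two and three. The vertices of degree one are then determined by $|a|=k$. ∎

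### 5.2 Averaging Over a Star

**Theorem 5.2.** *For $1\le m\le n$, a polynomial-time algorithm $O(k/\sqrt\Delta)$-recovers a private image with probability $1-o(1)$.*

*Proof.* We first show that the maximum degree $D$ is $\Omega(\Delta)$ with probability $1-o(1)$. Always $D\ge\max\{1,\lambda\}$. Let $t=\lfloor\log n/(8\vartheta)\rfloor$. If $t>\lambda$, then $\lambda\ge n^{-1/8}$ and so $m\ge t$. A given vertex then has degree $t$ with probability at least
$$(\lambda/t)^te^{-2\lambda}\ge e^{-t\vartheta-2t}\ge n^{-1/2}.$$
Degrees are negatively associated [JP83], so $\mathbb P[D<t]\le(1-n^{-1/2})^n=o(1)$.

If $D\le3$, output zero. Otherwise take a star of size $D$, with center $v$, and in each pixel compute $q=\frac1D\sum_{a\ni v}y_a^2-K$. Put $r_{ab}=|a\cap b|-1$. By (2), $r_{ab}=0$ for distinct edges of the star, apart from at most one pair with $r_{ab}=1$. Hence
$$\mathbb E(q-x_v^2)^2=\frac1{D^2}\sum_{a,b\ni v}(4r_{ab}+2r_{ab}^2)\le\frac{4k^2}D .$$

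With probability at least $0.92$, both $|q-x_v^2|\le10k/\sqrt D$ and $|x_v|\ge0.05$. In that case $\sqrt{\max\{q,0\}}$ is within $200k/\sqrt D$ of $|x_v|$. The pixels are independent and $d\to\infty$, so the claim follows. ∎

The zero vector achieves $2$-recovery with probability $1-o(1)$. Together with Remark 4.2, this completes the proof of Theorem 1.2.

### 5.3 Finding a Correlated Subspace

The next three subsections prove the second half of Theorem 1.1.

**Theorem 5.3.** *For every $\eta\in(0,1)$ there are $c,k_0>0$ and a score with the following property. If $k\ge k_0$, $m\ge(\frac12+\eta)n$ and $n$ is large, then a polynomial-time algorithm has expected advantage at least $c$.*

For now assume that $H$ is known, and consider one pixel. We use disjoint batches of edges, which are independent of $x$ and of each other. Put $t_a=y_a^2/k-1$, and let $Q$ be the orthogonal projection onto $\mathbf 1^\perp$.

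**Lemma 5.4.** *Fix $\gamma\in(0,1)$ and let $k\ge k_0(\eta,\gamma)$. From $m_0=\lceil(1+\eta)n/2\rceil$ edges one can compute a subspace of $\mathbf 1^\perp$, with orthogonal projection $\Pi$, such that with probability at least $\eta/30$,*
$$\operatorname{rank}\Pi\le\gamma n\qquad\text{and}\qquad\|\Pi x\|^2\ge\eta n/30 .$$

*Proof.* Make each vertex a *seed* independently with probability $\gamma/2$. Let $\lambda_0=km_0/n$ and $\nu=2\lambda_0K/k$. First consider the branching process in which each vertex has $\mathrm{Poisson}(\lambda_0)$ child edges. Define
$$\xi^{(0)}_u=\frac2\gamma\,x_u\mathbf 1[u\text{ is a seed}],\qquad \xi_u^{(r+1)}=\frac1\nu\sum_{a\text{ child of }u}t_a\Xi_a,$$
where $\Xi_a$ is the sum of $\xi^{(r)}$ over the children of $a$.

The pair $(x_u,\xi_u^{(r)})$ is symmetric under negation. If $\mathbb E[x_u\xi_u^{(r)}]=1$, then expanding $t_a$ gives $\mathbb E[t_a\Xi_a\mid x_u]=2Kx_u/k$. By induction, $\mathbb E[\xi_u^{(r)}\mid x_u]=x_u$ for all $r$.

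For fixed $r$ and $\gamma$, every moment of $\xi^{(r)}$ is bounded uniformly in $k$. To see this inductively, note that Rosenthal's inequality bounds the moments of $\Xi_a/\sqrt k$. Given $x_u$, the $p$-th cumulant of $\xi_u^{(r+1)}$ for $p\ge2$ is then
$$\lambda_0\nu^{-p}\,\mathbb E[(t_a\Xi_a)^p\mid x_u]=O\big(k^{1-p/2}(1+x_u^{2p})\big).$$

Let $b_r=\mathbb E(\xi_u^{(r)})^2$. The vector $(z_a,\Xi_a)/\sqrt k$ is a normalized sum of $k$ independent symmetric vectors. Up to $O_{r,\gamma}(1/k)$, its moments of order at most six are those of $(G,\,G+\sqrt{b_r-1}\,G')$, where $G,G'$ are independent standard normals. Since $\mathbb E(G^2-1)^2G^2=10$, we get $\mathbb E[t_a^2\Xi_a^2]=k(8+2b_r)+O_{r,\gamma}(1)$. For large $k$,
$$b_{r+1}=1+\frac{\lambda_0}{\nu^2}\,\mathbb E[t_a^2\Xi_a^2]\le6+\frac{b_r}{1+\eta}.$$
As $b_0=2/\gamma$, we can choose $r=r(\eta,\gamma)$, and then $k_0$, so that $b_r\le13/\eta$.

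In the hypergraph, define $\xi_v$ by the same recursion if the depth-$r$ neighborhood of $v$ is a tree with degrees at most $k\log n$. Otherwise put $\xi_v=0$. Breadth-first exploration couples $(x_v,\xi_v)$ to its branching-process version with failure probability $n^{-1+o(1)}$. Fourth moments are $n^{o(1)}$ in both versions. By Cauchy–Schwarz, $\mathbb E[x_v\xi_v]=1+o(1)$ and $\mathbb E\xi_v^2=b_r+o(1)$.

The attacker does not know the values at the seeds. However, $\xi=Tx$ for a matrix $T$ that is computable from $y$, the edges and the seed set, and that vanishes outside the seed columns. Output the column space of $QT$. Its dimension is at most $\gamma n$ with probability $1-o(1)$, and it contains $Q\xi$.

Since $\mathbb E\|x-Qx\|^2=1$, we have $\mathbb E\langle Q\xi,x\rangle=(1+o(1))n$. Cauchy–Schwarz gives $\mathbb E\|\Pi x\|^2\ge\eta n/14$. Finally, $\|\Pi x\|^2\le\|x\|^2$ and $\|x\|^2/n\to1$ in $L^1$. So $\|\Pi x\|^2\ge\eta n/30$ with probability at least $\eta/14-\eta/30-o(1)$, which suffices. ∎

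### 5.4 Shrinking the Subspace to a Line

Call $x$ *typical* if $\|x\|_\infty\le\log n$ and its first ten empirical moments are within $n^{-1/3}$ of the Gaussian ones. This has probability $1-o(1)$. Fix a typical $x$, so that expectations are over fresh edges only.

Because $k^2=o(n)$, the mean of a nonnegative function of an edge is at most twice its mean when the $k$ vertices are drawn with replacement. Together with Rosenthal's inequality, this gives
$$\mathbb Et_a^4=O(1),\qquad \mathbb E[t_a^4\mid v\in a]=O(1+x_v^8).$$

Let $p_1=\frac{k-2}{n-2}$ and $p_2=p_1\frac{k-3}{n-3}$. Given distinct $i,j\in a$, the sum of the other $k-2$ coordinates has mean $p_1\sum x_l$ and second moment $p_2(\sum x_l)^2+(p_1-p_2)\sum x_l^2$, where the sums are over $l\ne i,j$. Expanding $t_a$ yields
$$\mathbb E[t_a\mid i,j\in a]=\alpha\,(x_ix_j+\psi_i+\psi_j). \tag{3}$$
Here $\alpha=\frac2k(1-2p_1+p_2)$, so $\alpha K\ge1$, and $\psi_i=\frac12(x_i^2-1)+o(1)$ uniformly in $i$.

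Define
$$F_a=\frac{n-1}{\alpha kK}\sum_{i\ne j\in a}(Qe_i)(Qe_j)^\top .$$
The prefactor is at most $n/k$. In (3), the terms in $\psi$ are annihilated by $Q$, apart from a diagonal correction. Hence
$$\big\|\mathbb E[t_aF_a]-\tfrac1nQxx^\top Q\big\|_F=O(n^{-1/2}). \tag{4}$$

Under sampling with replacement, the vectors $Qe_i$ are independent and centered. So the terms of $F_a$ from different unordered pairs are uncorrelated. For every linear map $\mathcal A$ from matrices to a Euclidean space, it follows that
$$\mathbb E\|\mathcal AF_a\|^2\le2\cdot\frac{n^2}{k^2}\cdot\frac{2k^2}{n^2}\,\|\mathcal A\|_{\rm HS}^2=4\|\mathcal A\|_{\rm HS}^2 . \tag{5}$$

**Lemma 5.5** (One filtering round). *Fix $\theta>0$, and let $\gamma\ge1/n$ be sufficiently small in terms of $\theta$. Let $\Pi$ project onto a subspace of $\mathbf 1^\perp$ of dimension at most $1+\gamma n$, with $\|\Pi x\|^2\ge\theta n$. From $\lceil\gamma^{1/4}n\rceil$ fresh edges one can compute a subspace of it, with projection $\Pi'$, such that with probability $1-O_\theta(\gamma^{1/4})$,*
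$$\operatorname{rank}\Pi'\le1+\gamma^{5/4}n,\qquad\|\Pi'x\|^2\ge\big(1-O_\theta(\gamma^{1/4})\big)\|\Pi x\|^2 .$$

*Proof.* Let $M=\gamma^{-1/8}$, and let $G$ be the average of $\mathrm{clip}_M(t_a)\,\Pi F_a\Pi$ over the batch. Let $\Pi'$ project onto the eigenvectors of $G$ with eigenvalue above $\theta/2$. Put $w=\Pi x/\|\Pi x\|$ and $\zeta=\|\Pi x\|^2/n\ge\theta$.

Clipping changes $t_a$ by $O(1/M)$ in $L^2$. By Cauchy–Schwarz, (4), and (5) for linear functionals,
$$\|\mathbb EG-\zeta ww^\top\|_F=O(\gamma^{1/8}).$$
Next apply (5) to the maps $F\mapsto\Pi F\Pi$ and $F\mapsto\Pi Fw$. Since $\operatorname{rank}\Pi\le2\gamma n$,
$$\mathbb E\|G-\mathbb EG\|_F^2\le16\gamma^{3/2}n,\qquad\mathbb E\|(G-\mathbb EG)w\|^2\le8\gamma^{1/2}.$$

On unit vectors in the range of $\Pi'$ that are orthogonal to $w$, the quadratic form of $G-\mathbb EG$ is at least $\theta/4$. So $\operatorname{rank}\Pi'\le1+16\theta^{-2}\|G-\mathbb EG\|_F^2$, and Markov's inequality gives the first claim.

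Markov's inequality also gives $\|Gw-\zeta w\|=O(\gamma^{1/8})$ with probability $1-O(\gamma^{1/4})$. The discarded eigenvalues are at distance at least $\theta/2$ from $\zeta$. Hence $\|w-\Pi'w\|=O(\gamma^{1/8}/\theta)$, which gives the second claim. ∎

### 5.5 Learning Pixel Magnitudes

*Proof of Theorem 5.3.* All constants below depend only on $\eta$. Let $\theta=\eta/60$, and choose a small constant $\gamma_0$. Apply Lemma 5.4 with $\gamma_0$. Then apply Lemma 5.5 repeatedly, with $\gamma_{j+1}=\gamma_j^{5/4}$, until $\gamma_jn<1$.

There are $O(\log\log n)$ rounds, and $\sum_j\gamma_j^{1/4}\to0$ as $\gamma_0\to0$. For small $\gamma_0$ the rounds therefore use at most $\eta n/4$ edges. With probability at least $1/2$, they all succeed and together lose at most half of $\|\Pi x\|^2$. So with constant probability we obtain a unit vector $w\perp\mathbf 1$ with $\langle w,x\rangle^2\ge\theta n$. If the final subspace is not a line, set $w=0$.

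Let $g=Q\,\mathrm{clip}_M(\sqrt n\,w)$ for a large constant $M$, and put $\rho=\langle g,x\rangle/n$. At most $n/M^2$ coordinates are clipped. For typical $x$, the fourth moment bound shows that these carry $O(n/M)$ of $\|x\|^2$. So $\rho$ differs from $\langle w,x\rangle/\sqrt n$ by $O(M^{-1/2})+o(1)$. Thus $\rho^2\ge\theta/2$ with constant probability.

Using a fresh batch of $m'=\lfloor\eta n/10\rfloor$ edges, form
$$\widehat x_v=\frac n{km'}\sum_{a\ni v}t_a\sum_{i\in a\setminus\{v\}}g_i .$$
Condition on $g$ and on a typical $x$. The entries of $g$ are bounded and sum to zero. So (3) gives
$$\mathbb E\widehat x_v=\alpha K(\rho x_v+\rho')+n^{-1+o(1)},\qquad\rho'=\langle g,\psi\rangle/n=O(1).$$
Given $v\in a$, the inner sum has fourth moment $O(k^2)$. By Cauchy–Schwarz and independence of the edges, $\mathbb E\widehat x_v^2=O(1+x_v^4)$.

Form an independent copy $\widehat x_v'$ from one more batch of size $m'$, and put $q_v=\widehat x_v\widehat x_v'$. In total we have used fewer than $(\frac12+\eta)n$ edges. By typicality,
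$$\frac1n\sum_v\mathbb E[q_v](x_v^2-1)=2(\alpha K)^2\rho^2+o(1),\qquad\frac1n\sum_v\mathbb E[q_v^2](1+x_v^2)=O(1).$$

For a large constant $L$, let $\chi(t)=\min\{t^2,L\}-\mathbb E\min\{G^2,L\}$, where $G\sim N(0,1)$. Replacing $q_v$ by $\mathrm{clip}_L(q_v)$ and $x_v^2-1$ by $\chi(x_v)$ changes the first average by $O(1/L)$. The new product is bounded, so atypical $x$ contribute $o(1)$. Consequently, for a uniformly random $v$, the score
$$\sigma(q,t)=\frac12+\frac{\mathrm{clip}_L(q)\,\chi(t)}{2L^2}$$
satisfies $\mathbb E\,\sigma(q_v,|x_v|)\ge\frac12+2c$ for some $c=c(\eta)>0$. Its blind value is $\frac12$.

The attacker keeps $\lceil(\frac12+\eta)n\rceil$ synthetic images and recovers their hypergraph by Lemma 5.1. It then picks one random vertex $v$ and outputs $q_v$ for every pixel. The procedure does not depend on the names of the vertices. Failure of Lemma 5.1 costs $O(e^{-k/3})+o(1)$ in expected score, which is less than $c$ when $k_0$ is large. ∎

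**Remark 5.6.** Theorem 5.3 holds for all sufficiently large constant $k$. The growth condition in Theorem 1.1 is needed only for the lower bound.

**Remark 5.7** (Public images remove the threshold). With public images weighted as in [CLSZ21], the data are $y_a=|z_a+c_a|$. The public parts $c_a\sim N(0,k)$ are jointly Gaussian and independent of $x$. The first two stages of their attack provide the $c_a$ and the private intersection sizes, and hence the stars. For a star of size $D$ with center $v$, put
$$\widehat x=\frac1{2kD}\sum_{a\ni v}c_a(y_a^2-c_a^2-k)=\frac1{kD}\sum_{a\ni v}c_a^2z_a+\frac1{2kD}\sum_{a\ni v}c_a(z_a^2-k).$$
Then $\mathbb E[\widehat x\,x_v]=1$. The two sums on the right are uncorrelated, and by (2),
$$\mathbb E\widehat x^2\le\frac1{D^2}\sum_{a,b\ni v}\Big(3|a\cap b|+\frac{|a\cap b|^2}{2k}\Big)=O(1+k/D).$$
The largest star has $D\ge km/n$. So the estimate has constant correlation with the *signed* image whenever $m=\Theta(n)$, however small the constant and however large $k$ is.
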